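\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\NS}{\mathrm{NS}}

\title{Thompson Sampling Is Constant-Competitive for Mistakes\\ in Non-Stationary Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known guarantees for Thompson Sampling (TS) in abruptly and smoothly changing bandits are rates, which are optimal at best in the worst case. They leave open whether another policy could do far better in the environment at hand. We compare TS with the Bayes-optimal policy, instance by instance, when the arms are independent Markov processes that evolve whether or not they are played. The cost is the expected number of mistakes, that is, plays of a currently suboptimal arm, and $M_T^*$ denotes its minimum over $T$ rounds.

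If a play reveals the state of the arm, TS makes at most $3M_T^*+2B_T$ mistakes, where $B_T$ is the expected number of switches of the best arm. The factor $3$ cannot be improved. If each arm also keeps its mean with probability at least $1/2$ per round, TS makes at most $11M_T^*$ mistakes. For hidden two-level arms with noisy rewards, the factor $3$ persists, with an additive term proportional to $B_T$. For Gaussian autoregressive arms with noisy rewards, TS is a discounted sampler with an adaptive discount factor, and it makes at most $15M_T^*$ mistakes when the arms share their autocorrelation and signal-to-noise ratio. None of these factors depends on the horizon or on the number of arms.
\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) problem, a learner plays one of $K$ arms per round and receives feedback from that arm only. In a non-stationary problem the expected rewards move over time, also while an arm is left alone. Old observations then lose their value, and the learner has to keep deciding when to revisit an arm that used to be poor.

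Thompson Sampling (Thompson, 1933) plays each arm with the posterior probability that it is currently the best. Qi, Wang, and Zhu (2023) study a discounted version with Gaussian priors and bound its number of suboptimal plays in abruptly and smoothly changing environments. Their bounds, like the others in this area, are judged against lower bounds for the hardest environments of a class. Such a comparison says little about a given environment, where the arms may have very different volatilities and very different chances of taking the lead.

The stronger question is how much TS loses to the best possible policy for that very environment. There is reason to expect a large loss. The optimal policy solves a partially observed control problem on the joint beliefs about all arms, and it can time its observations for later use. TS does not plan at all, and it is known to overexplore when information is short-lived (Liu, Van Roy, \& Xu, 2023). For arms that are frozen while not played, Sellke and Valiant (2026) recently proved that TS makes at most twice as many mistakes as any policy. Their theorem does not cover arms that change on their own.

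In this paper, we show that TS remains within a constant factor of the optimal number of mistakes in both non-stationary settings. For arbitrary independent Markov arms whose state is seen when played, TS makes at most $3M_T^*+2B_T$ mistakes. The factor $3$ is sharp, so a single switch of the best arm raises the worst-case ratio from $2$ to $3$. The term $B_T$ cannot be dropped in general, but it is absorbed as soon as the times of change are unpredictable. We then treat noisy rewards, for hidden two-level arms and for Gaussian autoregressive arms. The proof simulates the competing policy from the data of TS and a list of missing observations, and carries this list forward in time without making it longer.

\section{Related Work}

Many algorithms forget old data at a fixed rate. Garivier and Moulines (2011) analyze discounted and sliding-window UCB. The corresponding versions of TS are studied by Raj and Kalyani (2017), Trov\`o et al.\ (2020), Qi et al.\ (2023) and Fiandri, Metelli, and Trov\`o (2024). With $B$ breakpoints and fixed gaps, the bounds obtained are of order $\sqrt{TB}$ up to logarithms. Near-minimax regret is also attainable without knowing the number of changes (Auer, Gajane, \& Ortner, 2019; Suk \& Kpotufe, 2022; Zhang, 2026). These results are frequentist and need no model of the changes.

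Other works describe the changes by a stochastic process, following the restless bandits of Whittle (1988). Slivkins and Upfal (2008) study Brownian arms, with and without observation of the state. Mellor and Shapiro (2013) run TS with a change-point prior. Min and Russo (2023) bound the Bayesian regret of TS by the entropy rate of the best arm, and give lower bounds for a family of instances. Guha, Munagala, and Shi (2010) approximate the optimal \emph{reward} within a constant factor for classes of restless bandits. A policy with that guarantee may still err in a constant fraction of the rounds when the optimal policy almost never does. Ortner et al.\ (2012) and Jung and Tewari (2019) learn unknown dynamics, and their algorithms rely on a planner for known dynamics.

The closest work concerns frozen arms. Guha and Munagala (2014) proposed comparing the mistakes of TS with those of the Bayes-optimal policy and conjectured the factor $2$, which Sellke and Valiant (2026) proved. We take the objective from these papers, and they inspired our use of independence to reuse observations and resample untouched arms. In their setting an observation has the same value whenever it is made. In ours it does not, and we compare observations made at different times in the order of Blackwell (1953). To our knowledge, no constant competitive ratio was known for TS with restless arms.

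\section{Problem Formulation}

There are $K$ arms. Arm $i$ has a hidden state $z_t(i)$, $t\ge1$, which is a Markov chain on a standard Borel space. Its transition kernel may depend on $t$. The chains are independent and are not affected by the learner. We write $z_t=(z_t(1),\dots,z_t(K))$. The expected reward $\mu_t(i)$ is a function of $t$ and $z_t(i)$. The best arm $i_t^*$ maximizes $\mu_t(i)$, with ties going to the smaller index.

In round $t$ the learner plays an arm $i_t$ and receives an \emph{observation} $X_t(i_t)$. It is drawn with fresh noise from a law determined by $t$, $i_t$ and $z_t(i_t)$. The history $H_t$ lists the arms and observations of the first $t$ rounds. A policy $\pi$ draws $i_t$ from a distribution determined by $H_{t-1}$. All laws are known to the learner.

Let $k_T(i)$ count the plays of arm $i$, up to round $T$, in rounds where it is not the best. The expected number of \emph{mistakes} and its optimal value are
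\[
M_T^\pi=\sum_{i=1}^K\E[k_T(i)]=\sum_{t=1}^T\Prob(i_t\ne i_t^*),
\qquad M_T^*=\inf_\pi M_T^\pi .
\]
The infimum includes policies that depend on $T$ and use unlimited computation. The counts $k_T(i)$ are the quantities bounded by Garivier and Moulines (2011) and Qi et al.\ (2023). Here the expectation also covers the states. We measure non-stationarity by
\[
\delta_t(k)=\Prob(i^*_{t+k}\ne i^*_t),\qquad B_T=\sum_{t=1}^{T-1}\delta_t(1).
\]
Thus $B_T$ counts only the changes that alter the best arm.

\medskip\noindent\textbf{Abruptly Changing.}
We consider two kinds of feedback. The first is the usual one for restless Markov bandits, and it puts no restriction on the chains.

\begin{assumption}\label{a:obs}
The observation $X_t(i)$ includes the state $z_t(i)$.
\end{assumption}

In the second, the learner sees only noisy rewards and has to detect the changes.

\begin{assumption}\label{a:two}
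Each state lies in $\{0,1\}$. The observation is a reward in $[0,1]$ with law $\nu_{i,0}$ or $\nu_{i,1}$, according to the state. The mean of $\nu_{i,1}$ exceeds that of $\nu_{i,0}$ by at least $\Delta>0$. For some $\kappa>0$, all flip probabilities lie in $[\kappa,1/2]$, and $\Prob(z_1(i)=1)\in[\kappa,1-\kappa]$. The flip probabilities may depend on the arm, the state and the round.
\end{assumption}

\noindent\textbf{Smoothly Changing.}
Here the means follow stationary Gaussian autoregressions, which drift slowly when $\rho_i$ is close to $1$.

\begin{assumption}\label{a:ar}
For parameters $m_i\in\mathbb R$, $s_i,r_i>0$ and $\rho_i\in(0,1)$,
\[
z_{t+1}(i)=\rho_i z_t(i)+\sqrt{1-\rho_i^2}\,\varepsilon_t(i),\quad
\mu_t(i)=m_i+s_iz_t(i),\quad
X_t(i)=\mu_t(i)+s_i\sqrt{r_i}\,\zeta_t(i),
\]
where all $z_1(i)$, $\varepsilon_t(i)$ and $\zeta_t(i)$ are independent standard Gaussian variables.
\end{assumption}

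\section{Thompson Sampling}

Under any policy the current states are independent given the history (Fact~\ref{f:prod}). TS therefore needs only one filter for each arm. It does not use the horizon.

\medskip\noindent\textbf{Algorithm 1 (TS).}
Let $\beta_i$ be the law of $z_1(i)$. For $t=1,2,\dots$:
\begin{enumerate}
\item Draw a state from each $\beta_i$, independently. Let $\theta_t(i)$ be its expected reward in round $t$.
\item Play $i_t=\arg\max_i\theta_t(i)$, with ties going to the smaller index.
\item Condition $\beta_{i_t}$ on the observation. Then move every $\beta_i$ through its transition kernel.
\end{enumerate}
Given $H_{t-1}$, the arms $i_t$ and $i_t^*$ are independent and have the same law.

\medskip\noindent\textbf{Related to Discounted Thompson Sampling.}
Under Assumption~\ref{a:ar}, each $\beta_i$ has the form $\mathcal N(\hat z,1/P)$. We drop the arm index. A play with $Y=(X-m)/s$ updates
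\[
\hat z\leftarrow\frac{P\hat z+Y/r}{P+1/r},\qquad P\leftarrow P+1/r .
\]
Afterwards every arm is updated by
\begin{equation}\label{e:g}
\hat z\leftarrow\rho\hat z,\qquad P\leftarrow g(P):=\frac{P}{\rho^2+(1-\rho^2)P}.
\end{equation}
So $rP$ is a discounted number of plays, as in the algorithm of Qi et al.\ (2023). The discount factor $g(P)/P$ now depends on the current precision, and the estimate reverts to the long-run mean. Since $P\ge1$ always, the sampling variance is bounded without truncation.

\section{Our Results}

We state the upper bounds for the two settings and then the lower bounds. The three upper bound theorems hold for every $K$ and every $T$.

\subsection{Abruptly Changing Settings}

\begin{theorem}\label{t:obs}
Under Assumption~\ref{a:obs},
\[
M_T^{\TS}\le 3M_T^*+2B_T .
\]
\end{theorem}

\begin{corollary}\label{c:lazy}
Suppose in addition that $\Prob(\mu_{t+1}(i)=\mu_t(i)\mid z_t(i))\ge1-\lambda$ for all $i$ and $t$, where $\lambda<1$. Then
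\[
M_T^{\TS}\le\Big(3+\frac{2}{(1-\lambda)^2}\Big)M_T^* .
\]
In particular, $M_T^{\TS}\le11M_T^*$ when $\lambda\le1/2$.
\end{corollary}

\begin{theorem}\label{t:two}
Under Assumption~\ref{a:two},
\[
M_T^{\TS}\le 3M_T^*+2\Big(1+\frac{2}{\Delta^2}\log\frac e\kappa\Big)B_T .
\]
\end{theorem}

The noise and the gap affect only the additive term, and this term is negligible when changes are rare.

\begin{corollary}\label{c:slow}
Under Assumption~\ref{a:two}, fix $K$, the reward laws and constants $a_i,b_i>0$. Let arm $i$ flip up with probability $\lambda a_i$ and down with probability $\lambda b_i$, starting from its stationary law. There is a constant $C$, depending only on the fixed data, such that for all small $\lambda$ and all $T\ge\lambda^{-1/2}$,
\[
M_T^{\TS}\le\big(3+C\sqrt\lambda\log(1/\lambda)\big)M_T^* .
\]
\end{corollary}

\begin{remark}\label{r:regret}
Suppose that the gap of every suboptimal arm always lies in $[\Delta_0,1]$. Then the regret of any policy $\pi$ lies between $\Delta_0M_T^\pi$ and $M_T^\pi$. In the setting of Corollary~\ref{c:lazy} with $\lambda\le1/2$, the Bayesian regret of TS is therefore at most $11/\Delta_0$ times the optimal one. Some dependence on the gaps is necessary, even for $T=1$. If one arm has mean $1/2$ and the other has mean $0$ or $1/2+\epsilon$ with equal probability, then TS has regret at least $1/8$, while the first arm has regret $\epsilon/2$.
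\end{remark}

\subsection{Smoothly Changing Settings}

Let $v_i\in(0,1)$ be the limiting one-step prediction variance of $z_t(i)$ when arm $i$ is played in every round. Let $\tau_i$ be the lag at which the autocorrelation of the arm falls to $1-v_i$. That is,
\begin{equation}\label{e:v}
v_i=1-\rho_i^2+\rho_i^2\frac{v_ir_i}{v_i+r_i},\qquad
\tau_i=\frac{\log(1-v_i)}{\log\rho_i}.
\end{equation}
Since $1-v_i\le\rho_i^2$, we have $\tau_i\ge2$. Put $\Lambda=\max_i\tau_i/\min_i\tau_i$.

\begin{theorem}\label{t:ar}
Under Assumption~\ref{a:ar},
\[
M_T^{\TS}\le\big(3+12\lceil\sqrt\Lambda\,\rceil\big)M_T^* .
\]
\end{theorem}

\begin{corollary}
If all arms have the same $\rho_i$ and the same $r_i$, then $\Lambda=1$ and $M_T^{\TS}\le15M_T^*$. This holds for every speed of drift, every noise level and all long-run means $m_i$ and scales $s_i$.
\end{corollary}

\subsection{Lower Bounds}

\begin{theorem}\label{t:lb}
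There are environments satisfying Assumption~\ref{a:obs} with the following properties.
\begin{enumerate}
\item[(a)] For every integer $k\ge2$, one of them has $M_T^*\le k$, $B_T=1$ and $M_T^{\TS}\ge3k-4$.
\item[(b)] For infinitely many $T$, one of them has $M_T^*\le1$ and $M_T^{\TS}\ge c\log T/\log\log T$, where $c>0$ is a universal constant.
\end{enumerate}
\end{theorem}

By (a), the factor $3$ in Theorem~\ref{t:obs} cannot be lowered, whatever multiple of $B_T$ is added. By (b), a purely multiplicative constant bound needs some restriction on the dynamics.

\section{Proofs of Upper Bounds}

All three theorems use one argument. We give it in full for Theorem~\ref{t:obs}, in a form that also covers the Gaussian case. Throughout, we fix a competing policy $\pi$ and let $e_t$ be its probability of a mistake in round $t$. The symbols $i_t$ and $H_t$ refer to TS. The lemmas are proved in Appendix~\ref{s:lemmas}.

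\subsection{Proof of Theorem \ref{t:obs}}

\textbf{Proof outline.}
We reproduce the history of $\pi$ from the history of TS and some extra observations of the current states, which we regard as a debt of TS. Each round of $\pi$ adds one unit of debt. Each play by TS of an indebted arm removes one unit. Lemma~\ref{l:query} shows that TS can make many mistakes only if $\pi$ does too or if much debt is being removed. When the states move, the debt does not grow, because a new observation can replace an old one. Debt on the best arm is not counted, which produces the term $B_T$.

A \emph{query} to arm $i$ in round $t$ returns a fresh round-$t$ observation of $z_t(i)$. Queries are a device of the proof, and the algorithm never makes any.

\begin{definition}[\textbf{Simulator}]
A simulator for round $t$ is a randomized procedure that receives $H_{t-1}$, makes a bounded number of adaptively chosen queries and outputs a history $\widehat H$ of $t-1$ rounds. We require $(\widehat H,z_t)$ to have the same law as the history of $\pi$ after $t-1$ rounds, paired with $z_t$.
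\end{definition}

\begin{definition}[\textbf{Memory}]\label{d:mem}
Fix an arm, a round $t$ and a law $\beta$ that can be the posterior of its state given $H_t$. Draw $z$ from $\beta$ and obtain $z'$ by one transition. Let $Y_1,Y_2,\dots$ be independent round-$t$ observations of $z$, and let $Y'_1,Y'_2,\dots$ be independent round-$(t+1)$ observations of $z'$.

A \emph{converter} is a randomized procedure, depending measurably on $\beta$, that reads $Y'_1,Y'_2,\dots$ in order and outputs $\widehat Y_1,\widehat Y_2,\dots$. The arm has \emph{memory} $n$ if for all such $t$ and $\beta$ some converter satisfies
\[
(z',\widehat Y_1,\dots,\widehat Y_{n+1})\overset{d}{=}(z',Y_1,\dots,Y_{n+1})
\]
and outputs each $\widehat Y_k$, $k\le n+1$, after reading at most $\min\{k,n\}$ observations.
\end{definition}

\begin{lemma}\label{l:query}
Let the states of the arms be independent, and let $I$ be the best arm. Let $Q$ be the set of arms queried by a randomized procedure that makes a bounded number of adaptively chosen queries. Let $I'$ have the law of $I$ and be independent of everything else. Then
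\[
\Prob(I'\ne I)\le2\,\Prob(I'\in Q,\ I'\ne I)+\Prob(I\notin Q).
\]
\end{lemma}

\begin{proposition}\label{p:main}
If every arm has memory $n$, then for every integer $L\ge1$,
\[
M_T^{\TS}\le3M_T^\pi+\frac4L\sum_{t=1}^T\sum_{k=1}^{L-1}\delta_t(k)+\frac{2n}{L}\sum_{t=1}^{T-1}\delta_t(L).
\]
\end{proposition}

\begin{proof}
Define weights, which are functions of $z_t$, by
\[
w_t(i)=\frac1L\sum_{k=0}^{L-1}\Prob(i^*_{t+k}\ne i\mid z_t),\qquad \omega_t=w_t(i_t^*).
\]
Then $\E\omega_t=\frac1L\sum_{k=1}^{L-1}\delta_t(k)$. Since $\sum_i(1-w_t(i))=1$,
\begin{equation}\label{e:w}
1-\omega_t\le w_t(i)\le1\qquad\text{for }i\ne i_t^*.
\end{equation}
We construct, by induction on $t$, a simulator for round $t$ that queries each arm $i$ some number $D_t(i)\le n$ of times. Put
\[
\Psi_t=\E\sum_iD_t(i)w_t(i).
\]
For $t=1$ the simulator outputs the empty history without queries, so $\Psi_1=0$. The rest of the proof has five steps.

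\medskip\noindent\textbf{Step 1 (one round of $\pi$).}
Run the simulator for round $t$. Draw an arm $a$ according to $\pi$ applied to the output, query $a$, and append the result. The new output, paired with $z_t$, has the law of the history of $\pi$ after $t$ rounds, paired with $z_t$. In particular $\Prob(a\ne i_t^*)=e_t$. Let $Q$ be the set of all arms queried in this extended run. It contains $a$, so $\Prob(i_t^*\notin Q)\le e_t$.

\medskip\noindent\textbf{Step 2 (the mistake of TS).}
Given $H_{t-1}$, the states are independent, and $i_t$ has the law of $i_t^*$ and is independent of the states and the run. Apply Lemma~\ref{l:query} conditionally on $H_{t-1}$ and take expectations:
\begin{equation}\label{e:mistake}
\Prob(i_t\ne i_t^*)\le2R_t+e_t,\qquad R_t:=\Prob(i_t\in Q,\ i_t\ne i_t^*).
\end{equation}

\medskip\noindent\textbf{Step 3 (reusing the observation of TS).}
Now give the procedure $H_t$, and let it answer its first query to arm $i_t$, if there is one, with $X_t(i_t)$. Given $(H_{t-1},i_t,z_t)$, this answer is a fresh observation. So the joint law of $(H_{t-1},i_t,z_t)$ and the run is unchanged. The number of queries that still have to be made to arm $i$ is
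\[
D'(i)=D_t(i)+\ind\{i=a\}-\ind\{i=i_t,\ i\in Q\}\le n+1 .
\]
By \eqref{e:w}, $\E w_t(a)\le e_t+\E\omega_t$ and $\E[w_t(i_t)\ind\{i_t\in Q\}]\ge R_t-\E\omega_t$. Hence
\begin{equation}\label{e:psi1}
0\le\Psi'_t:=\E\sum_iD'(i)w_t(i)\le\Psi_t+e_t-R_t+2\E\omega_t .
\end{equation}

\medskip\noindent\textbf{Step 4 (the transition).}
The remaining queries to arm $i$ can be viewed as reading a stream $Y_1(i),\dots,Y_{n+1}(i)$ of observations of $z_t(i)$. Replace this stream by the outputs of the converter for the posterior of arm $i$ given $H_t$. The converter produces each output only when it is needed, and it obtains its input by round-$(t+1)$ queries.

Given $H_t$, the pairs consisting of $z_{t+1}(i)$ and the stream of arm $i$ are independent across arms. The replacement preserves this independence and the law of each pair. It therefore preserves the joint law of $H_t$, $z_{t+1}$ and the run, including the output and the counts $D'(i)$. Before the replacement, $z_{t+1}$ is obtained from $z_t$ by a transition that is independent of the run. So the new procedure is a simulator for round $t+1$, and $D_{t+1}(i)\le\min\{D'(i),n\}$. Computing the expectation under the law before the replacement gives
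\[
\Psi_{t+1}\le\E\sum_i\min\{D'(i),n\}\,\E[w_{t+1}(i)\mid z_t].
\]
By the Markov property,
\[
\E[w_{t+1}(i)\mid z_t]-w_t(i)=\frac1L\Big(\Prob(i^*_{t+L}\ne i\mid z_t)-\ind\{i_t^*\ne i\}\Big).
\]
The right side can be positive only for $i=i_t^*$. Therefore
\begin{equation}\label{e:psi2}
\Psi_{t+1}\le\Psi_t'+\frac nL\,\delta_t(L).
\end{equation}

\medskip\noindent\textbf{Step 5 (summation).}
Add \eqref{e:psi1} over $t\le T$ and \eqref{e:psi2} over $t<T$. Since $\Psi_1=0$ and $\Psi'_T\ge0$,
\[
\sum_{t=1}^TR_t\le M_T^\pi+2\sum_{t=1}^T\E\omega_t+\frac nL\sum_{t=1}^{T-1}\delta_t(L).
\]
Substituting this into the sum of \eqref{e:mistake} proves the proposition.
\end{proof}

Under Assumption~\ref{a:obs} every arm has memory $1$. The converter reads one observation and thereby learns $z'$. It then draws a state from the conditional law of $z$ given $z'$ and generates observations of that state. Proposition~\ref{p:main} with $n=L=1$, followed by an infimum over $\pi$, gives Theorem~\ref{t:obs}.

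\begin{proof}[Proof of Corollary \ref{c:lazy}]
In a real run of $\pi$, condition on $z_t$ and on the arm $b$ that $\pi$ plays in round $t+1$. Let $\sigma=\Prob(i^*_{t+1}\ne i_t^*\mid z_t)$. If $b=i_t^*$, then $b$ is a mistake with probability $\sigma$. Otherwise $b$ is a mistake whenever both $b$ and $i_t^*$ keep their means, which has probability at least $(1-\lambda)^2$. In both cases the probability of a mistake is at least $(1-\lambda)^2\sigma$. Summing over $t$ gives $M_T^\pi\ge(1-\lambda)^2B_T$.
\end{proof}

\subsection{Proof of Theorem \ref{t:two}}

For two-level arms we use a converter whose number of reads is bounded in expectation. Put $n=1+2\Delta^{-2}\log(e/\kappa)$. Let $Y=(Y(i))_i$ consist of an infinite stream of observations of $z_t(i)$ for each arm.

\begin{lemma}\label{l:two}
Under Assumption~\ref{a:two}, there are converters for the posteriors given $H_t$ that output infinite streams $\widehat Y=(\widehat Y(i))_i$ and read at most one observation per output. A random vector $\tilde z_t$ can be adjoined so that
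\[
(H_t,\tilde z_t,z_{t+1},\widehat Y)\overset d=(H_t,z_t,z_{t+1},Y),
\qquad \E[N(i)\mid\tilde z_t,z_{t+1}]\le n,
\]
where $N(i)$ is the total number of observations read by the converter of arm $i$.
\end{lemma}

Take $L=1$, so that $w_t(i)=\ind\{i\ne i_t^*\}$ and $\omega_t=0$. The estimates of Steps 1--3 do not use the bound $D_t(i)\le n$, and they remain valid. In Step 4 use the converters of Lemma~\ref{l:two}. As before, this gives a simulator for round $t+1$. It makes at most $t$ queries, and $D_{t+1}(i)\le\min\{D'(i),N(i)\}$.

Let $j$ be the best arm for the states $\tilde z_t$. Then
\[
\sum_iD_{t+1}(i)\ind\{i\ne i^*_{t+1}\}\le\sum_iD'(i)\ind\{i\ne j\}+N(j)\ind\{j\ne i^*_{t+1}\}.
\]
By Lemma~\ref{l:two}, the first term on the right has expectation $\Psi_t'$, and the second has expectation at most $n\delta_t(1)$. So \eqref{e:psi2} holds, and Step 5 proves Theorem~\ref{t:two}.

\begin{proof}[Proof of Corollary \ref{c:slow}]
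Let $j$ be the best arm when all arms are in state $1$. If $j$ is still the best when it alone is in state $0$, then it is always the best, and TS makes no mistakes. Suppose it is not.

Split time into windows of $w=\lfloor\lambda^{-1/2}\rfloor$ rounds. With a probability $p_0>0$ that does not depend on $\lambda$, a window starts with $j$ in state $0$ and all other arms in state $1$. Given this event, consider two scenarios.

In the first scenario no arm flips during the window. It has probability at least $1/2$ for small $\lambda$, and in it every play of $j$ is a mistake. In the second, the only flip is one of arm $j$ during the first half of the window. It has probability at least $c_1\lambda w$ for a constant $c_1>0$, and in it $j$ is the best arm for at least $w/2$ rounds.

The scenarios look the same to $\pi$ until it plays $j$. So the probability $q$ that it plays $j$ in the window is the same in both. The window therefore costs $\pi$ at least
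\[
p_0\big(q/2+(1-q)c_1\lambda w^2/2\big)\ge c_2
\]
mistakes, for a constant $c_2>0$. Thus $M_T^*\ge c_2\lfloor T/w\rfloor\ge c_2T\sqrt\lambda/2$. On the other hand $B_T=O(\lambda T)$, and $\kappa$ can be taken proportional to $\lambda$. Theorem~\ref{t:two} now gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{t:ar}}

The main observation is that the memory of a Gaussian arm is no longer than the lag $\tau_i$ over which no policy can follow its motion.

\begin{lemma}\label{l:gauss}
Under Assumption~\ref{a:ar}, arm $i$ has memory $n$ for every integer $n\ge\tau_i/2$.
\end{lemma}

For $c\in[0,1]^K$, let $(Z_i,Z'_i)$ be independent pairs of jointly Gaussian standard variables with correlation $c_i$. Let $\NS(c)$ be the probability that the state vectors $Z$ and $Z'$ have different best arms. Powers of vectors are taken coordinatewise, so that $\delta_t(k)=\NS(\rho^k)$.

\begin{lemma}\label{l:ns}
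The function $\NS$ is nonincreasing in each coordinate, and $\NS(c^{\ell^2})\le\ell\,\NS(c)$ for every integer $\ell\ge1$.
\end{lemma}

\noindent\textbf{Step 1 (a lower bound for $\pi$).}
Generate rewards for all arms in all rounds, and condition on those of the rounds before $t$. The conditional variance $v_{i,t}$ of $z_t(i)$ starts at $1$ and evolves by the increasing map whose fixed point is $v_i$ in \eqref{e:v}. So $v_{i,t}\ge v_i$.

Let $p$ be the conditional law of $i_t^*$. Two conditionally independent copies of $z_t(i)$ have correlation $1-v_{i,t}$. Since $\pi$ sees only part of the rewards on which we condition,
\begin{equation}\label{e:floor}
e_t\ge\E\big[1-\max_jp_j\big]\ge\frac12\,\E\Big[1-\sum_jp_j^2\Big]
=\frac12\,\NS\big((1-v_{i,t})_i\big)\ge\frac12\,\NS(1-v).
\end{equation}

\noindent\textbf{Step 2 (choosing the lag).}
Put $\tau=\max_i\tau_i\ge2$, and let
\[
L=\lfloor\tau\rfloor,\qquad n=\lceil\tau/2\rceil\le L,\qquad \ell=\lceil\sqrt\Lambda\,\rceil .
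\]
For $k\le L$ we have $\rho_i^k=(1-v_i)^{k/\tau_i}\ge(1-v_i)^{\ell^2}$. Lemma~\ref{l:ns} and \eqref{e:floor} give
\[
\delta_t(k)\le\ell\,\NS(1-v)\le2\ell e_t\qquad(k\le L).
\]
By Lemma~\ref{l:gauss} every arm has memory $n$. Proposition~\ref{p:main} yields $M_T^{\TS}\le(3+8\ell+4\ell)M_T^\pi$, which proves Theorem~\ref{t:ar}.

\section{Proofs of Lower Bounds}

In both constructions the states are constant, and the expected rewards are known functions of the state and the round.

\subsection{Proof of Theorem \ref{t:lb}(a)}

There are three kinds of arms.
\begin{itemize}
\item One \emph{safe} arm always has mean $1/4$.
\item There are $k^2$ \emph{early} arms. Their means in the first $k$ rounds are independent and uniform on $(3/4,1)$. Afterwards their means are $0$.
\item There are $k$ \emph{late} arms. Their states are independent bits, each equal to $1$ with probability $\epsilon=k^{-2}$. A late arm has mean $0$ in the first $k$ rounds, and afterwards half of its bit.
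\end{itemize}
The best arm switches exactly once. A policy that inspects the late arms in the first $k$ rounds makes no further mistakes, so $M_T^*\le k$.

In the first $k$ rounds TS plays only early arms. Whenever it plays a new one, that arm is uniform among those not yet played. We may therefore take the new arms from a uniformly random ordering that is independent of the states. The best early arm is among the first $k$ of this ordering with probability $1/k$. So these rounds cost TS at least $k-1$ mistakes in expectation.

All bits are $0$ with probability at least $1-1/k$. On this event, in every later round each unplayed late arm is chosen with probability at least $\epsilon(1-\epsilon)^{k-1}$, so all late arms are eventually played. For large $T$, the expected number of rounds in which TS plays a late arm while the safe arm is best is thus at least $k-3/2$.

The pair $(i_t,i_t^*)$ is exchangeable. So the expected number of rounds in which TS plays the safe arm while a late arm is best is the same. The total is at least $(k-1)+2(k-3/2)=3k-4$. \qed

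\subsection{Proof of Theorem \ref{t:lb}(b)}

Fix $d\ge1$, and put $\epsilon=1/(2d)$ and $b=\lceil2d\log(2d)\rceil$, so that $(1-\epsilon)^b\le\epsilon$. Take the complete $b$-ary tree of depth $d$. The rounds are its nodes in breadth-first order. Each node $u$ also has an arm, whose state is an independent bit $\xi_u$ equal to $1$ with probability $\epsilon$. There is one further dummy arm.

In the round of the root, the dummy arm has mean $1$. In any other round $u$, arm $u$ has mean $1/4$, and each strict ancestor $y$ of $u$ has mean $\xi_y\,(1-\mathrm{depth}(y)/(2d))$. All other means are $0$. So in round $u$ the best arm is the ancestor nearest the root whose bit is $1$, or $u$ itself if there is none.

Let $\pi$ play the root's arm in the first round. It can then play the best arm in every later round. Indeed, by induction, once the round of a node $y$ has passed, $\pi$ knows $\xi_y$ provided that all strict ancestors of $y$ have bit $0$. These bits determine the best arm. Hence $M_T^*\le1$.

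TS plays the dummy arm first. Call a node of depth $j$ \emph{pending} if, after the rounds of depth $j$, TS has not played its arm but has played all its strict ancestors and seen bit $0$. The root is pending.

Suppose that $y$ is pending and has depth $j<d$. In the round of each child of $y$, TS plays $y$ with probability $\epsilon$, until it has done so once. With conditional probability at least $(1-\epsilon)^2$, it plays $y$ in the round of some child $u$ and sees $\xi_y=0$. This is a mistake. Moreover $u$ becomes pending, because its arm cannot be the best in any other round of depth at most $j+1$.

So TS makes at least $d$ mistakes with probability at least $(1-\epsilon)^{2d}\ge1/4$. Since $T\le2b^d$, we have $d=\Omega(\log T/\log\log T)$. \qed

\section{Discussion}

We have shown that TS, with one filter per arm and no planning, makes within a constant factor of the fewest possible mistakes in standard models of abruptly and smoothly changing bandits. For arms whose state is seen when played, the leading factor is exactly $3$. Planning helps little in these models because an observation that TS has skipped can be replaced by one made later.

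The results have limits. They are Bayesian, and they assume known dynamics and independent arms. They concern mistakes, and they transfer to regret only with a dependence on the gaps (Remark~\ref{r:regret}). Two cases with noisy rewards remain open. For hidden arms with three or more levels, a new observation need not dominate an old one in Blackwell's order, so our argument does not apply. For Gaussian arms, we do not know whether the dependence on $\Lambda$ in Theorem~\ref{t:ar} is necessary.

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Auer, P., Gajane, P., \& Ortner, R. (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. In \emph{COLT}.

Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24, 265--272.

Fiandri, M., Metelli, A. M., \& Trov\`o, F. (2024). Sliding-window Thompson sampling for non-stationary settings. arXiv:2409.05181.

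Garivier, A., \& Moulines, E. (2011). On upper-confidence bound policies for switching bandit problems. In \emph{ALT}.

Guha, S., \& Munagala, K. (2014). Stochastic regret minimization via Thompson sampling. In \emph{COLT}.

Guha, S., Munagala, K., \& Shi, P. (2010). Approximation algorithms for restless bandit problems. \emph{Journal of the ACM}, 58(1).

Jung, Y. H., \& Tewari, A. (2019). Regret bounds for Thompson sampling in episodic restless bandit problems. In \emph{NeurIPS}.

Kindler, G., \& O'Donnell, R. (2012). Gaussian noise sensitivity and Fourier tails. In \emph{CCC}.

Liu, Y., Van Roy, B., \& Xu, K. (2023). Nonstationary bandit learning via predictive sampling. In \emph{AISTATS}.

Mellor, J., \& Shapiro, J. (2013). Thompson sampling in switching environments with Bayesian online change detection. In \emph{AISTATS}.

Min, S., \& Russo, D. (2023). An information-theoretic analysis of nonstationary bandit learning. arXiv:2302.04452.

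Ortner, R., Ryabko, D., Auer, P., \& Munos, R. (2012). Regret bounds for restless Markov bandits. In \emph{ALT}.

Qi, H., Wang, Y., \& Zhu, L. (2023). Discounted Thompson sampling for non-stationary bandit problems. arXiv:2305.10718.

Raj, V., \& Kalyani, S. (2017). Taming non-stationary bandits: A Bayesian approach. arXiv:1707.09727.

Sellke, M., \& Valiant, G. (2026). Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389.

Slivkins, A., \& Upfal, E. (2008). Adapting to a changing environment: The Brownian restless bandits. In \emph{COLT}.

Suk, J., \& Kpotufe, S. (2022). Tracking most significant arm switches in bandits. In \emph{COLT}.

Thompson, W. R. (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25, 285--294.

Trov\`o, F., Paladino, S., Restelli, M., \& Gatti, N. (2020). Sliding-window Thompson sampling for non-stationary settings. \emph{Journal of Artificial Intelligence Research}, 68, 311--364.

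Whittle, P. (1988). Restless bandits: Activity allocation in a changing world. \emph{Journal of Applied Probability}, 25A, 287--298.

Zhang, M. (2026). Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.
\par\endgroup

\appendix

\section{Facts}

\begin{fact}\label{f:prod}
Under any policy, the state sequences of the arms are independent given $H_t$. Indeed, the prior is a product over arms, the likelihood of the observations is a product over arms, and the probabilities with which the policy chooses its arms depend only on the history.
\end{fact}

\begin{fact}\label{f:hell}
If two laws $\nu_0,\nu_1$ on $[0,1]$ have means at least $\Delta$ apart, their total variation distance is at least $\Delta$. Le Cam's inequality then gives $\int\sqrt{d\nu_0\,d\nu_1}\le\sqrt{1-\Delta^2}\le e^{-\Delta^2/2}$.
\end{fact}

\begin{fact}\label{f:herm}
Let $Z,Z'$ be as in the definition of $\NS(c)$, and let $f$ be square integrable with coefficients $\hat f(\alpha)$ in the orthonormal Hermite basis. Then $\E[f(Z)f(Z')]=\sum_\alpha\hat f(\alpha)^2\prod_ic_i^{\alpha_i}$.
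\end{fact}

\section{Proofs of Lemmas}\label{s:lemmas}

\subsection{Proof of Lemma \ref{l:query}}

Let $\theta_i=(\mu(i),-i)$, ordered lexicographically, so that $I$ is the unique maximizer of $\theta_i$. Let $W_i$ consist of the state of arm $i$ and a pre-drawn stream of answers to its queries. Let $U$ be the randomness of the procedure. These variables are independent, and the run has two properties:
\begin{enumerate}
\item[(i)] The event $\{i\in Q\}$ is determined by $U$ and $(W_j)_{j\ne i}$, since the run does not depend on $W_i$ before it first queries $i$.
\item[(ii)] For each set $J$, the event $\{Q=J\}$ is determined by $U$ and $(W_j)_{j\in J}$.
\end{enumerate}
Put $G_i=\Prob(I=i\mid(\theta_j)_{j\ne i})$ and
\[
p_i=\Prob(I=i)=\E G_i,\qquad q_i=\Prob(i\in Q),\qquad c_i=\Prob(I=i,\ i\in Q).
\]
By (i), $c_i=\E[\ind\{i\in Q\}G_i]$. The Cauchy--Schwarz inequality and $(c_i-p_i)^2\ge0$ give
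\begin{equation}\label{e:cs}
q_i\,\E G_i^2\ge c_i^2\ge2p_ic_i-p_i^2 .
\end{equation}

Let $\theta'$ be an independent copy of $\theta$, and realize $I'$ as its maximizer. By (ii), the arms outside $Q$ may be resampled:
\[
\Prob(I\in Q)=\Prob\big(\exists i\in Q:\ \theta_i>\theta_j\ \ \forall j\notin Q\big)
=\Prob\big(\exists i\in Q:\ \theta_i>\theta'_j\ \ \forall j\notin Q\big).
\]
On the last event, some $i\in Q$ satisfies
\begin{equation}\label{e:event}
\max\{\theta_i,\theta_i'\}>\theta'_j\qquad\text{for all }j\ne i .
\end{equation}
Indeed, if $I'\in Q$, take $i=I'$. If $I'\notin Q$, the arm $i$ given by the event has $\theta_i>\theta'_{I'}=\max_j\theta'_j$.

For fixed $i$, the event \eqref{e:event} has probability $\E[1-(1-G_i)^2]=2p_i-\E G_i^2$. By (i), it is independent of $\{i\in Q\}$. A union bound and \eqref{e:cs} yield
\[
\Prob(I\in Q)\le\sum_iq_i(2p_i-\E G_i^2)\le2\sum_ip_i(q_i-c_i)+\sum_ip_i^2 .
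\]
The right side equals $2\Prob(I'\in Q,\ I'\ne I)+\Prob(I'=I)$. Rearranging proves the lemma. \qed

\subsection{Proof of Lemma \ref{l:two}}

Condition on $H_t$ and treat the arms independently. Fix one arm, drop its index, and use the notation $z,z',Y_k$ of Definition~\ref{d:mem}. Let $a$ and $b$ be its probabilities of flipping up and down after round $t$.

\medskip\noindent\textbf{Step 1 (the converter).}
Let $\beta_k=\Prob(z=1\mid Y_1,\dots,Y_k)$ and $\gamma_y=\Prob(z=1\mid z'=y,Y_1,\dots,Y_k)$. By Bayes' rule,
\begin{equation}\label{e:gamma}
\frac{\gamma_0}{1-\gamma_0}=\frac{\beta_k}{1-\beta_k}\cdot\frac b{1-a},\qquad
\frac{\gamma_1}{1-\gamma_1}=\frac{\beta_k}{1-\beta_k}\cdot\frac{1-b}a .
\end{equation}
Since $a+b\le1$, we have $\gamma_0\le\gamma_1$. The converter evaluates $\gamma_0$ and $\gamma_1$ at its first $k$ outputs and produces the next output as follows.
\begin{itemize}
\item With probability $\gamma_1-\gamma_0$, it reads a new observation of $z'$ and outputs it.
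\item With probability $\gamma_0$, it outputs an independent draw from $\nu_1$.
\item With probability $1-\gamma_1$, it outputs an independent draw from $\nu_0$.
\end{itemize}
Given $z'=y$ and the earlier outputs, the new output has law $\gamma_y\nu_1+(1-\gamma_y)\nu_0$, for both $y=0$ and $y=1$. This is also the conditional law of $Y_{k+1}$. Hence $(z',\widehat Y)\overset d=(z',Y)$.

Draw $\tilde z$ from the conditional law of $z$ given $(z',Y)$, evaluated at $(z',\widehat Y)$. Doing this for each arm gives the stated equality in law.

\medskip\noindent\textbf{Step 2 (the number of reads).}
Let $C_k$ be the event that the converter reads an observation for output $k+1$. Let $O_k$ be the posterior odds against the value $\tilde z$ after $k$ outputs, so that $O_k=(1-\beta_k)/\beta_k$ if $\tilde z=1$ and $O_k=\beta_k/(1-\beta_k)$ if $\tilde z=0$.

Given $z'$ and the first $k$ outputs, $C_k$ has probability $\gamma_1-\gamma_0$, and $\{\tilde z=1\}$ has probability $\gamma_{z'}\in[\gamma_0,\gamma_1]$. Conditioning further on $\tilde z$, the probability of $C_k$ is therefore at most $(1-\gamma_0)/\gamma_0$ if $\tilde z=1$, and at most $\gamma_1/(1-\gamma_1)$ if $\tilde z=0$. By \eqref{e:gamma}, in both cases it is at most
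\[
\min\{1,O_k/\kappa\}\le\sqrt{O_k/\kappa}.
\]
Since the arms are independent given $H_t$, conditioning on the states of the other arms does not change this bound.

Now condition only on $H_{t-1}$, $i_t$ and the vectors $\tilde z_t,z_{t+1}$. The posterior probability of state $1$ given $H_{t-1}$ lies in $[\kappa,1-\kappa]$, so the odds start at no more than $1/\kappa$. They are then updated by the observation of TS, if it played this arm, and by the $k$ outputs. By the equality in law, these are independent draws from $\nu_{\tilde z}$. By Fact~\ref{f:hell}, each of them multiplies the expected square root of the odds by at most $e^{-\Delta^2/2}$. So the conditional probability of $C_k$ is at most $\kappa^{-1}e^{-k\Delta^2/2}$, and the conditional expectation of $N$ is at most
\[
\sum_{k\ge0}\min\{1,\kappa^{-1}e^{-k\Delta^2/2}\}
\le1+\int_0^\infty\min\{1,\kappa^{-1}e^{-x\Delta^2/2}\}\,dx
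=1+\frac2{\Delta^2}\log\frac e\kappa .
\]
Averaging over $H_{t-1}$ and $i_t$ completes the proof. \qed

\subsection{Proof of Lemma \ref{l:gauss}}

Drop the arm index and rescale the observations so that each is the state plus $\mathcal N(0,r)$ noise. The posterior $\beta$ is Gaussian with some precision $P\ge1$. The map $g$ in \eqref{e:g} is increasing and concave, and $g(1)=1$.

\medskip\noindent\textbf{Step 1 (the converter).}
Let $F_k=\E[z'\mid Y_1,\dots,Y_k]$. Then $(F_0,\dots,F_{n+1},z')$ is a Gaussian martingale with $\mathrm{Var}(z'-F_k)=1/g(P+k/r)$. Since $\rho>0$, the observation $Y_k$ is an affine function of $F_{k-1}$ and $F_k$.

From the new observations define $V(j/r)=(Y'_1+\dots+Y'_j)/r$, and interpolate by independent Brownian bridges. Given $z'$, the process $V$ is a Brownian motion with drift $z'$. Its restriction to $[0,j/r]$ uses only the first $j$ observations. Put
\[
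u_k=g(P+k/r)-g(P),\qquad \widehat F_k=\E[z'\mid V(u),\,u\le u_k].
\]
The prior precision of $z'$ is $g(P)$, so $\mathrm{Var}(z'-\widehat F_k)=1/(g(P)+u_k)=\mathrm{Var}(z'-F_k)$. The Gaussian martingales $(\widehat F_0,\dots,\widehat F_{n+1},z')$ and $(F_0,\dots,F_{n+1},z')$ thus have the same starting point and the same increment variances, and hence the same law. The converter obtains $\widehat Y_k$ from $\widehat F_{k-1}$ and $\widehat F_k$ by the affine function above. For this it reads $\lceil ru_k\rceil$ observations.

\medskip\noindent\textbf{Step 2 (the number of reads).}
By concavity and $P\ge1$,
\[
ru_k\le h(k):=r\big(g(1+k/r)-1\big)=\frac{\rho^2k}{1+(1-\rho^2)k/r}\le k .
\]
As $h$ is increasing, it remains to show $h(n+1)\le n$.

Put $n^*=r(1-v)/v$. Equation \eqref{e:v} says that $g(1/v+1/r)=1/v$, which is $h(n^*+1)=n^*$. Since $h'<1$, it follows that $h(n+1)\le n$ for all $n\ge n^*$. Equation \eqref{e:v} also gives $(1-v)(1-\rho^2)=\rho^2v^2/(v+r)$. Therefore
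\[
n^*=\frac{\rho^2v}{1-\rho^2}\cdot\frac r{v+r}\le\frac{\rho^2v}{1-\rho^2}
\le\frac{\log(1/(1-v))}{\log(1/\rho^2)}=\frac\tau2 ,
\]
where we used $v\le\log(1/(1-v))$ and $\log(1/\rho^2)\le(1-\rho^2)/\rho^2$. So every integer $n\ge\tau/2$ works. \qed

\subsection{Proof of Lemma \ref{l:ns}}

Let $f_j$ be the indicator that arm $j$ is the best. Then $\NS(c)=1-\sum_j\E[f_j(Z)f_j(Z')]$, and monotonicity follows from Fact~\ref{f:herm}.

For the second claim we use the rotation argument of Kindler and O'Donnell (2012). Let $\phi_i=\min\{\arccos c_i,\ \pi/(2\ell)\}$. With independent standard Gaussian vectors $G$ and $G'$, put
\[
Z^{(j)}_i=G_i\cos(j\phi_i)+G'_i\sin(j\phi_i),\qquad j=0,\dots,\ell .
\]
Consecutive vectors have correlations $\cos\phi_i\ge c_i$, so their best arms differ with probability at most $\NS(c)$.

The first and last vectors have correlations $\cos(\ell\phi_i)$, and $0\le\cos(\ell\phi_i)\le c_i^{\ell^2}$. This is clear if $\phi_i=\pi/(2\ell)$. Otherwise it holds because $-x^{-2}\log\cos x$ is increasing on $(0,\pi/2)$. Monotonicity and a union bound now give
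\[
\NS(c^{\ell^2})\le\NS\big((\cos\ell\phi_i)_i\big)\le\ell\,\NS(c).
\]
This proves the lemma. \qed

\end{document}
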